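\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\esc}{\epsilon_{\mathrm{score}}}

\title{Data-Based Initialization via the Heat Trace:\\ A Short Proof of the Koehler--Vuong Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koehler and Vuong proved that a mixture of $K$ smooth, strongly log-concave distributions can be sampled by Langevin Monte Carlo with an $L_2$-accurate score, if the chain is started from data and stopped early. We give a short proof of their theorem. For the exact diffusion started from $M$ samples, the expected $\chi^2$ error at time $T$ equals $(\Tr P_{2T}-1)/M$, where $P_t$ is the Langevin semigroup. This trace is subadditive over the components of a mixture, and Banach's fixed point theorem bounds it for each component. The proof needs no functional inequality, warm start or truncation. It also improves the parameters: $O((K+\log(1/\tau))/\epsilon^2)$ samples give total variation error $\epsilon$ with probability $1-\tau$, whatever the weights and locations of the components.
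\end{abstract}

\section{Introduction}

Vanilla score matching \cite{Hyv} learns a distribution $\mu$ by estimating $\nabla\log\mu$. New samples can then be generated by running the Langevin dynamics on the estimate. When $\mu$ is multimodal this meets two obstacles: the dynamics rarely crosses between modes, and the score says little about their relative weights. Koehler and Vuong \cite{KV} showed that both obstacles disappear for mixtures of strongly log-concave distributions if the dynamics is started at a random data point and stopped early.

In this work we prove their theorem by computing the variance of the output density over the random choice of data. This variance is determined by one spectral quantity, the heat trace, which can be bounded without knowing how the components overlap.

\subsection{Our Results}

The setting is that of \cite{KV}.

\begin{assumption}\label{ass}
The target is $\mu=\sum_{i=1}^K p_i\mu_i$, where $p_i>0$, $\sum_i p_i=1$, and each $\mu_i$ is a positive $C^2$ probability density on $\R^d$ with $\alpha I\preceq-\nabla^2\log\mu_i\preceq\beta I$. Here $\alpha>0$ and $\beta\ge1$. Write $p_*=\min_i p_i$ and $\kappa=\beta/\alpha$.
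\end{assumption}

\begin{definition}
A measurable map $s:\R^d\to\R^d$ is an $\esc$-accurate score if $\E_\mu\norm{s-\nabla\log\mu}^2\le\esc^2$.
\end{definition}

Fix such an $s$. Langevin Monte Carlo (LMC) with step size $h>0$ is the Markov chain with kernel
\[ Q(x,\cdot)=\mathcal N(x+hs(x),\,2hI). \]
Draw $Y_1,\dots,Y_M$ independently from $\mu$, and let $\nu=\frac1M\sum_j\delta_{Y_j}$. We run LMC from $\nu$ for $N\ge1$ steps and put $T=Nh$. Conditionally on the data, the output has law $\hat\mu=\nu Q^N$. Throughout, $\epsilon\in(0,1/2)$ and $\tau\in(0,1)$.

\begin{theorem}[{\cite[Theorem 1]{KV}}]\label{thm:kv}
Under Assumption~\ref{ass}, take
\[
T=\tilde\Theta\left(\Big(\frac{e^Kd\kappa}{p_*\epsilon}\Big)^{O_K(1)}\right),\qquad
h=\tilde\Theta\left(\frac{\epsilon^4}{(\beta\kappa^2Ke^K)^4d^3T}\right).
\]
If $M=\Omega\big(p_*^{-2}\epsilon^{-4}K^4\log(K/\epsilon)\log(K/\tau)\big)$ and $\esc\le p_*^{1/2}\sqrt h\,\epsilon^2/(7T)$, then $d_{TV}(\hat\mu,\mu)\le\epsilon$ with probability at least $1-\tau$ over the data.
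\end{theorem}

We deduce this from a single inequality that holds for all values of the parameters.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $h>0$ and all $M,N\ge1$, with probability at least $1-\tau$ over the data,
\begin{equation}\label{eq:main}
d_{TV}(\hat\mu,\mu)\le
\frac12\sqrt{\frac{K(1-e^{-2\alpha T})^{-d}-1}{M}}
+\frac12\sqrt{T\big(\esc^2+4\beta^2d^2h\big)}
+\sqrt{\frac{\log(1/\tau)}{2M}} .
\end{equation}
\end{theorem}

The first term bounds the error of the exact diffusion and decreases with $T$. The second is the cost of discretization and of estimating the score. It increases with $T$, which is the reason to stop early. The third accounts for fluctuations of the data.

\begin{corollary}\label{cor}
We have $d_{TV}(\hat\mu,\mu)\le\epsilon$ with probability at least $1-\tau$ whenever
\[
T\ge\frac{\log(2d)}{2\alpha},\qquad
h\le\frac{\epsilon^2}{8\beta^2d^2T},\qquad
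\esc^2\le\frac{\epsilon^2}{2T},\qquad
M\ge\frac{4(K+\log(1/\tau))}{\epsilon^2}.
\]
\end{corollary}

\begin{remark}
Thus $O(\kappa^2d^2\epsilon^{-2}\log^2(2d))$ steps suffice for every $K$. Neither $p_*$ nor the distances between the components appear in any of the conditions.
\end{remark}

\begin{remark}
As in \cite{KV}, the score $s$ is fixed before the $Y_j$ are drawn. The conclusion can fail if $s$ is fitted to the same points \cite{CCSW}.
\end{remark}

\subsection{Further Discussion}

\paragraph{Related Theoretical Work.}
The proof in \cite{KV} groups the components by their overlap and proves a log-Sobolev inequality for each group. It shows that trajectories stay within a group, and finds a suitable grouping by induction over scales.

Two later papers removed this case analysis. Huang, Mohanty, Rajaraman and Wu \cite{HMRW} treat the exact diffusion through a weak Poincar\'e inequality along its trajectory, with a sample size that depends on $1/p_*$. The closest work to ours is that of Koehler, Lee and Vuong \cite{KLV}, who also handle discretization and score error, and who use $O(K\epsilon^{-2}\log(K/\tau))$ samples. They show that the generator has at most $K$ small eigenvalues and analyze the two parts of the spectrum separately. For the low part, they prove that the data are nearly balanced against the eigenfunctions, using truncation, Bernstein's inequality and a comparison with the untruncated data. For the high part they need a warm start, meaning a $\chi^2$ bound for the process started at individual points. A further hypercontractivity argument makes the time logarithmic in $d$.

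\paragraph{What is simpler here.}
We do not split the spectrum, and we never bound the divergence from an individual starting point. An exact identity (Lemma~\ref{lem:variance}) and two one-paragraph estimates (Lemmas~\ref{lem:subadd} and~\ref{lem:fixed}) replace the balance, truncation, warm start and hypercontractivity steps. The moments needed for discretization come from two integrations by parts, with no tail estimates or clustering of the modes. Concentration is used once, on the final error. On the other hand, \cite{HMRW,KLV} cover components that satisfy only a Poincar\'e inequality, whereas Lemma~\ref{lem:fixed} uses the strong log-concavity assumed in Theorem~\ref{thm:kv}.

\paragraph{Sources of the ideas.}
The spectral view of this problem is due to \cite{KLV}. Lemma~\ref{lem:subadd} extends to the whole spectrum the eigenvalue bound for mixtures used there and, earlier, in \cite{GLR}. Lemma~\ref{lem:variance} is a standard second moment computation, which appears for Gaussian smoothing in \cite{GGNP}. The inequality in Lemma~\ref{lem:fixed} is also known: it follows from Milman's eigenvalue comparison \cite[Theorem 1.1]{Mil}, which rests on Caffarelli's contraction theorem. We give a direct proof, in the spirit of the fixed point formulas for traces of Atiyah and Bott \cite{AB} and Ruelle \cite{Rue}.

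Comparing LMC with the diffusion by Girsanov's theorem is standard \cite{Dal,CCL}. The idea of averaging over the data to reduce to a stationary start is from \cite{KV}, and Lemma~\ref{lem:perturb} uses it in the form given in \cite{KLV}. The Hessian of a mixture, needed in Lemma~\ref{lem:hess}, is also computed in \cite{KV}. Our contribution is the route through the heat trace, with the short proofs and the bound \eqref{eq:main} that it gives.

\paragraph{Questions for future work.}
Lemmas~\ref{lem:subadd} and~\ref{lem:variance} do not use convexity, so it would be useful to have equally simple trace bounds for other kinds of components. We also have not tried to optimize the factor $d^2$ in \eqref{eq:main}.

\section{Technical Overview}

This section sets up the objects in the proof and outlines it. The complete argument is in the appendices.

\paragraph{Notation.}
We identify a measure with its density. We write $d_{TV}(\rho,\pi)=\sup_A|\rho(A)-\pi(A)|$ and $\chi^2(\rho\|\pi)=\E_\pi(\rho/\pi-1)^2$, and $\KL$ is the Kullback--Leibler divergence. By the Cauchy--Schwarz and Pinsker inequalities, $4d_{TV}^2\le\chi^2$ and $2d_{TV}^2\le\KL$. The Frobenius norm is $\norm{\cdot}_F$.

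\paragraph{Heat trace.}
The Langevin diffusion of a density $\pi$, started at $x$, solves
\begin{equation}\label{eq:sde}
X^x_t=x+\int_0^t\nabla\log\pi(X^x_u)\,du+\sqrt2\,B_t,
\end{equation}
where $B$ is a standard Brownian motion. Its transition operators $P^\pi_t$ are self-adjoint and positive semidefinite on $L^2(\pi)$. The \emph{heat trace} is $Z_\pi(t)=\Tr P^\pi_t\in[1,\infty]$. Informally, it counts the eigenfunctions that have not yet decayed by time $t$. We abbreviate $P^\mu_t$ to $P_t$.

\subsection{Proof sketch}

\paragraph{Analysis of idealized diffusion.}
The density of $\nu P_T$ relative to $\mu$ is an average of $M$ independent random functions with mean $1$. Each has expected squared norm $Z_\mu(2T)$ in $L^2(\mu)$. Hence
\[ \E\,\chi^2(\nu P_T\|\mu)=\frac{Z_\mu(2T)-1}{M}. \]

\paragraph{Discretization and score error.}
Each data point has law $\mu$, so on average over the data the diffusion is stationary. Every step of LMC therefore has the same average cost in KL divergence. This cost is controlled by $\esc$ and by $\E_\mu\norm{\nabla^2\log\mu}_F^2$. The Hessian can be very large between distant modes, but its mean square is at most $4\beta^2d^2$.

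\paragraph{From expectation to high probability.}
Changing one data point changes $d_{TV}(\hat\mu,\mu)$ by at most $1/M$, so McDiarmid's inequality applies.

\subsection{Technical ingredient: heat trace of a mixture}

\begin{theorem}\label{thm:trace}
Under Assumption~\ref{ass}, $Z_\mu(t)\le K(1-e^{-\alpha t})^{-d}$ for every $t>0$.
\end{theorem}

Allowing a different test function on each component can only lower the eigenvalues, which gives $Z_\mu\le\sum_iZ_{\mu_i}$. For one component, the trace measures the volume of starting points that the diffusion returns to where they began. Once the Brownian path is fixed, the flow is a contraction, and only points near its unique fixed point can return.

\appendix

\section{Organization of Appendix}

Appendix~\ref{sec:prelim} states the four textbook facts that we use. Appendix~\ref{sec:trace} proves Theorem~\ref{thm:trace}, and Appendix~\ref{sec:cont} proves the variance identity. Appendix~\ref{sec:lmc} compares LMC with the diffusion and then proves Theorem~\ref{thm:main}, Corollary~\ref{cor} and Theorem~\ref{thm:kv}.

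\section{Preliminaries}\label{sec:prelim}

Let $\pi$ be a positive $C^2$ probability density such that $\nabla\log\pi$ has at most linear growth. Each $\mu_i$ is of this kind. So is $\mu$, because its score at each point is a convex combination of theirs. For every continuous path $B$, equation \eqref{eq:sde} then has a unique global solution, which depends continuously on $(x,B)$.

\begin{fact}[{Langevin semigroup; \cite[Section 2.2]{Roy}, \cite[Chapters 1 and 3]{BGL}}]\label{fact:semigroup}
For $t>0$, the diffusion has a jointly measurable transition density $q_t(x,y)$ with respect to Lebesgue measure. It satisfies $\pi(x)q_t(x,y)=\pi(y)q_t(y,x)$ almost everywhere, so $\pi$ is stationary. On $L^2(\pi)$ we have $P^\pi_t=e^{-tA_\pi}$, where $A_\pi\succeq0$ is the self-adjoint operator with quadratic form
\[ \cE_\pi(f)=\E_\pi\norm{\nabla f}^2 \]
and form core $C_c^\infty(\R^d)$. The form domain contains every $C^1$ function $f$ with $f,\norm{\nabla f}\in L^2(\pi)$.
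\end{fact}

The trace of $P^\pi_{2t}=(P^\pi_t)^2$ is the squared Hilbert--Schmidt norm of $P^\pi_t$, whose kernel relative to $\pi$ is $q_t(x,y)/\pi(y)$. Therefore, with $+\infty$ allowed,
\begin{equation}\label{eq:hs}
Z_\pi(2t)=\iint\Big(\frac{q_t(x,y)}{\pi(y)}\Big)^2\pi(x)\pi(y)\,dx\,dy=\iint q_t(x,y)\,q_t(y,x)\,dx\,dy .
\end{equation}

\begin{fact}[{Min--max principle; \cite[Section 4.5]{Dav}}]\label{fact:minmax}
Let $A\succeq0$ be self-adjoint on an infinite-dimensional Hilbert space, with quadratic form $\cE$ and form core $D$. Set
\[ \lambda_n(A)=\inf_{\substack{W\subseteq D\\ \dim W=n}}\ \max_{f\in W\setminus\{0\}}\frac{\cE(f)}{\norm f^2}. \]
Then $\lambda_n(A)\to\infty$ if and only if $A$ has discrete spectrum, in which case the $\lambda_n(A)$ are its eigenvalues with multiplicity. Hence $\Tr e^{-tA}=\sum_ne^{-t\lambda_n(A)}$, both sides being infinite if the spectrum is not discrete.
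\end{fact}

\begin{fact}[{Girsanov bound; \cite[Proposition 1]{Leh}}]\label{fact:girsanov}
If $(a_t)$ is progressively measurable, then the law $\rho$ of $\int_0^ha_t\,dt+\sqrt2B_h$ satisfies
\[ \KL\big(\rho\,\|\,\mathcal N(0,2hI)\big)\le\frac14\int_0^h\E\norm{a_t}^2dt \]
whenever the right side is finite. No Novikov condition is required.
\end{fact}

\begin{fact}[{Bounded differences; \cite{McD}}]\label{fact:mcd}
Let $\Phi$ be a function of $M$ independent random variables that changes by at most $1/M$ when any one of them is changed. Then $\P[\Phi>\E\Phi+u]\le e^{-2Mu^2}$ for all $u>0$.
\end{fact}

\section{Heat Trace of a Mixture}\label{sec:trace}

Theorem~\ref{thm:trace} is the combination of the next two lemmas.

\begin{lemma}[Subadditivity]\label{lem:subadd}
For every $t>0$, $Z_\mu(t)\le\sum_{i=1}^KZ_{\mu_i}(t)$.
\end{lemma}

\begin{proof}
Let $\tilde A=\bigoplus_iA_{\mu_i}$ act on $\bigoplus_iL^2(\mu_i)$. Its quadratic form $\tilde\cE$ has core $(C_c^\infty)^K$. For $f\in C_c^\infty$ put $Jf=(\sqrt{p_1}f,\dots,\sqrt{p_K}f)$. Since $\mu=\sum_ip_i\mu_i$,
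\[
\norm{Jf}^2=\sum_ip_i\E_{\mu_i}f^2=\E_\mu f^2,\qquad
\tilde\cE(Jf)=\sum_ip_i\E_{\mu_i}\norm{\nabla f}^2=\cE_\mu(f).
\]
So $J$ maps each $n$-dimensional subspace of $C_c^\infty$ to an $n$-dimensional subspace with the same Rayleigh quotients. By Fact~\ref{fact:minmax}, $\lambda_n(A_\mu)\ge\lambda_n(\tilde A)$ for all $n$, and hence $Z_\mu(t)\le\Tr e^{-t\tilde A}=\sum_iZ_{\mu_i}(t)$.
\end{proof}

\begin{lemma}[One component]\label{lem:fixed}
For each $i$ and every $t>0$, $Z_{\mu_i}(2t)\le(1-e^{-2\alpha t})^{-d}$.
\end{lemma}

\begin{proof}
Solve \eqref{eq:sde} with $\pi=\mu_i$ from all starting points, using the same Brownian path. The noise cancels in differences, so strong log-concavity gives
\[ \frac{d}{du}\norm{X^x_u-X^y_u}^2\le-2\alpha\norm{X^x_u-X^y_u}^2 . \]
Thus the random map $F(x)=X^x_{2t}$ is Lipschitz with constant $\theta=e^{-2\alpha t}<1$. By Banach's theorem it has a fixed point $x_*$, and
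\[ \norm{F(x)-x}\ge\norm{x-x_*}-\norm{F(x)-F(x_*)}\ge(1-\theta)\norm{x-x_*}. \]
Let $v_r$ be the volume of a ball of radius $r$. For every Brownian path, the set $\{x:\norm{F(x)-x}\le r\}$ therefore has volume at most $(1-\theta)^{-d}v_r$. Take expectations and divide by $v_r$. Tonelli's theorem and the Markov property at time $t$ give
\[
(1-\theta)^{-d}\ \ge\ \frac1{v_r}\int\P\big[\norm{X^x_{2t}-x}\le r\big]\,dx
=\iint q_t(x,y)\left[\frac1{v_r}\int_{\norm{z-x}\le r}q_t(y,z)\,dz\right]dx\,dy .
\]
Let $r\to0$ along a sequence. For each $y$, the bracket tends to $q_t(y,x)$ for almost every $x$, by Lebesgue's differentiation theorem. Fatou's lemma and \eqref{eq:hs} now give $(1-\theta)^{-d}\ge Z_{\mu_i}(2t)$.
\end{proof}

\section{Analysis of Continuous-time Diffusion}\label{sec:cont}

From here on, $X^x_t$ and $q_t$ refer to the diffusion of $\mu$.

\begin{lemma}[Variance identity]\label{lem:variance}
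$\E\,\chi^2(\nu P_T\|\mu)=(Z_\mu(2T)-1)/M$.
\end{lemma}

\begin{proof}
The density of $\nu P_T$ relative to $\mu$ is $\frac1M\sum_jg_j$, where $g_j(y)=q_T(Y_j,y)/\mu(y)$. For almost every $y$, the variables $g_j(y)$ are i.i.d., and they have mean $1$ because $\mu$ is stationary. Hence
\[ \E\Big(\frac1M\sum_jg_j(y)-1\Big)^2=\frac{\E\,g_1(y)^2-1}{M}. \]
Integrate against $\mu(y)\,dy$ and apply \eqref{eq:hs}.
\end{proof}

\section{Analysis of LMC with Approximate Score}\label{sec:lmc}

Write $b=\nabla\log\mu$ and $b_i=\nabla\log\mu_i$.

\subsection{Perturbation bound}

\begin{lemma}[Average smoothness]\label{lem:hess}
$\E_\mu\norm b^2\le\beta d$ and $\E_\mu\norm{\nabla b}_F^2\le4\beta^2d^2$.
\end{lemma}

\begin{proof}
The weights $w_i=p_i\mu_i/\mu$ sum to $1$ and satisfy $\nabla w_i=w_i(b_i-b)$. We have
\[
b=\sum_iw_ib_i,\qquad \nabla b=\sum_iw_i\nabla b_i+\Big(\sum_iw_ib_ib_i^\top-bb^\top\Big).
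\]
The first term of $\nabla b$ lies between $-\beta I$ and $0$. The second is a covariance matrix, so its Frobenius norm is at most its trace, which is at most $\sum_iw_i\norm{b_i}^2$. The two terms are semidefinite of opposite signs, so their Frobenius inner product is nonpositive. By Jensen's inequality,
\begin{equation}\label{eq:pointwise}
\norm b^2\le\sum_iw_i\norm{b_i}^2,\qquad\norm{\nabla b}_F^2\le\beta^2d+\sum_iw_i\norm{b_i}^4 .
\end{equation}
Now integrate by parts, using $b_i\mu_i=\nabla\mu_i$. There are no boundary terms, because $\mu_i$ has Gaussian decay and $b_i$ is Lipschitz. This gives
\begin{align*}
\E_{\mu_i}\norm{b_i}^2&=-\E_{\mu_i}\dv b_i\le\beta d,\\
\E_{\mu_i}\norm{b_i}^4&=-\E_{\mu_i}\big[\norm{b_i}^2\dv b_i+2b_i^\top(\nabla b_i)b_i\big]\le\beta(d+2)\,\E_{\mu_i}\norm{b_i}^2\le\beta^2d(d+2).
\end{align*}
To finish, integrate \eqref{eq:pointwise} against $\mu$, using $w_i\mu=p_i\mu_i$ and $d+d(d+2)\le4d^2$.
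\end{proof}

\begin{lemma}[LMC versus the diffusion]\label{lem:perturb}
$\E_{x\sim\mu}\,d_{TV}(\delta_xP_T,\delta_xQ^N)\le\frac12\sqrt{T(\esc^2+4\beta^2d^2h)}$.
\end{lemma}

\begin{proof}
Let $(X_t)$ be the diffusion with $X_0\sim\mu$. For $f$ in the form domain, stationarity, the spectral theorem and the inequality $1-e^{-t\lambda}\le t\lambda$ give
\[ \E\big(f(X_t)-f(X_0)\big)^2=2\langle f,(I-e^{-tA_\mu})f\rangle_{L^2(\mu)}\le2t\,\cE_\mu(f). \]
By Lemma~\ref{lem:hess}, this applies to each coordinate of $b$ and yields $\E\norm{b(X_t)-b(X_0)}^2\le8\beta^2d^2t$. Therefore
\[ \E\norm{b(X_t)-s(X_0)}^2\le2\esc^2+16\beta^2d^2t . \]
Let $\ell(x)=\KL(\delta_xP_h\|\delta_xQ)$ be the cost of one step from $x$. Since
\[ X^x_h-x-hs(x)=\int_0^h\big(b(X^x_t)-s(x)\big)\,dt+\sqrt2B_h, \]
we can apply Fact~\ref{fact:girsanov} for each $x$ and average, obtaining
\[ \E_\mu\ell\le\frac14\int_0^h\E\norm{b(X_t)-s(X_0)}^2dt\le\frac h2\big(\esc^2+4\beta^2d^2h\big). \]
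Data processing and the chain rule for KL divergence give $\KL(\delta_xP_T\|\delta_xQ^N)\le\sum_{n=0}^{N-1}\E\,\ell(X^x_{nh})$. When $x\sim\mu$, every $X^x_{nh}$ has law $\mu$, so
\[ \E_{x\sim\mu}\KL(\delta_xP_T\|\delta_xQ^N)\le N\,\E_\mu\ell\le\frac T2\big(\esc^2+4\beta^2d^2h\big). \]
The claim follows from the Pinsker and Jensen inequalities.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi=d_{TV}(\nu Q^N,\mu)$. By the triangle inequality and convexity of total variation,
\[ \Phi\le\frac12\sqrt{\chi^2(\nu P_T\|\mu)}+\frac1M\sum_{j=1}^Md_{TV}(\delta_{Y_j}P_T,\delta_{Y_j}Q^N). \]
Take expectations. Bound the first term by Jensen's inequality, Lemma~\ref{lem:variance} and Theorem~\ref{thm:trace}, and the second by Lemma~\ref{lem:perturb}. This shows that $\E\Phi$ is at most the sum of the first two terms of \eqref{eq:main}. Changing one $Y_j$ moves $\nu Q^N$ by at most $1/M$ in total variation. Fact~\ref{fact:mcd} with $u=\sqrt{\log(1/\tau)/(2M)}$ completes the proof.
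\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Bernoulli's inequality gives $(1-e^{-2\alpha T})^d\ge1-de^{-2\alpha T}\ge\frac12$. So the first and third terms of \eqref{eq:main} sum to at most
\[ \sqrt{\frac K{2M}}+\sqrt{\frac{\log(1/\tau)}{2M}}\le\sqrt{\frac{K+\log(1/\tau)}M}\le\frac\epsilon2 . \]
The conditions on $h$ and $\esc$ make the second term at most $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kv}]
We prove the conclusion, under the stated bound on $\esc$, whenever
\[
T\ge\frac{e^Kd\kappa}{p_*\epsilon},\qquad
h\le\frac{\epsilon^4}{(\beta\kappa^2Ke^K)^4d^3T},\qquad
M\ge\frac{4K^4\log(K/\epsilon)\log(K/\tau)}{p_*^2\epsilon^4}.
\]
Thus the exponent $O_K(1)$ may be any number at least $1$. Further constant or logarithmic factors that increase $T$ or $M$, or decrease $h$, are also allowed.

Since $\beta\ge1$, we have $\kappa\ge1/\alpha$, so $\alpha T\ge2d/\epsilon\ge\frac12\log(2d)$. Since $\beta,\kappa\ge1$ and $e^4>8$, we have $h\le\epsilon^2/(8\beta^2d^2T)$. Since $h\le T$, we have $\esc^2\le\epsilon^2/(2T)$. Finally, $\epsilon<1/2$ and $16\log2>11$ give
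\[ M\ge11\,\epsilon^{-2}K\log(K/\tau). \]
If $K/\tau\ge2$, then $K+\log(1/\tau)\le\frac52K\log(K/\tau)$, and Corollary~\ref{cor} applies.

Otherwise $K=1$ and $\tau>1/2$, and we use \eqref{eq:main} directly. From $e^{-u}\le2/u^2$ we get $de^{-2\alpha T}\le\epsilon^2/8$, so $(1-e^{-2\alpha T})^{-d}-1\le\epsilon^2/4$. The three terms of \eqref{eq:main} are then at most $\epsilon/4$, $\epsilon/2$ and $\epsilon/4$, respectively.
\end{proof}

\end{document}
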